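# Maxway Without the Maxway Distribution: When Two Sufficient Summaries Make Conditional Independence Testable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maxway conditional randomization test of Li and Liu (2022) tests $X\perp Y\mid Z$ using three inputs: a summary $h(Z)$ sufficient for $X$, a summary $g(Z)$ sufficient for $Y$, and an estimate of the law of $X$ given both. The third input needs regularity assumptions, and the hardness theorem of Shah and Peters suggests that it cannot be dropped. We show that it often can. Suppose the law of $Z$ is known, while the laws of $X\mid h(Z)$ and $Y\mid g(Z)$ are arbitrary. For continuous covariates and piecewise analytic summaries, a test with finite-sample level and consistency against every alternative exists if and only if $h$ and $g$ have no local coordinate in common. For arbitrary summaries and every covariate law, we determine the smallest detectable expected conditional covariance, up to constants that depend only on the error probabilities. The formula also gives the value of unlabeled and external data. For two Gaussian linear indices at angle $s$, vanishing effects are detectable exactly when $n^2s\to\infty$, and the parametric rate holds exactly when $s\gtrsim\sqrt{\log n}/n$.

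## 1 Introduction

An epidemiologist who asks whether an exposure $X$ is associated with an outcome $Y$ must usually adjust for many covariates $Z$. She may know which features of $Z$ matter, such as a propensity index for the exposure and a polygenic score for the disease. She is less likely to know how $X$ and $Y$ respond to those features. Tests of

$$H_0:\ X\perp Y\mid Z \tag{1}$$

ordinarily rely on both kinds of knowledge.

The Maxway conditional randomization test (CRT) of Li and Liu (2022) takes the two kinds as separate inputs. In this paper, we ask when the first kind is enough.

### 1.1 Background

Li and Liu use functions $h$ and $g$ that are meant to satisfy

$$X\perp Z\mid h(Z),\qquad Y\perp Z\mid g(Z). \tag{2}$$

Their test resamples $X$ from the *Maxway distribution*, an estimate of the law of $X$ given $g(Z)$ and $h(Z)$. They prove that under (1),

$$\mathbb P(p_{\rm maxway}\le\alpha)\le\alpha+2\,\mathbb E[\Delta_x\Delta_y]+\mathbb E[\Delta_{x|g,h}].$$

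Here $\Delta_x$ and $\Delta_y$ vanish under (2), and $\Delta_{x|g,h}$ is the total variation error of the Maxway distribution. The last term remains even with perfect summaries, which is why they call the test only "almost" doubly robust.

That term is small when the low-dimensional regression is regular. Low dimension alone does not suffice. Shah and Peters (2020) show that, even for scalar $Z$, a test valid under all absolutely continuous null laws has trivial power against every absolutely continuous alternative. Taking $g=h$ reproduces this difficulty within (2). We study what happens when the summaries differ.

### 1.2 Our contribution

We assume (2) and a known covariate law. We assume nothing about the laws of $X\mid h(Z)$ and $Y\mid g(Z)$. Our results involve one function $\kappa$ of the joint law of the summaries, defined in (4).

1. **Testability.** If $\kappa(t)\to0$, some test has finite-sample level and is consistent against every alternative. Otherwise, a fixed alternative is undetectable at every sample size (Theorem 1).

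2. **A geometric criterion.** For continuous covariates and piecewise analytic summaries, $\kappa(t)\to0$ exactly when the summaries share no local coordinate (Theorem 2). Their joint law may be singular.

3. **The optimal rate for every covariate law.** With $n$ labeled units, $n_x$ observations of $X$ and $n_y$ of $Y$, the smallest detectable value of $|\mathbb E\operatorname{Cov}(X,Y\mid Z)|$ has order
$$n^{-1/2}+\kappa\big(\sqrt{n_xn_y}\big).$$
This is our main result (Theorem 3). It places no condition on $h$, $g$ or the covariate law, and its constants do not depend on them.

Section 4 shows that, for consistent estimation of the expected conditional covariance, the law of the summaries need only be known to lie in a suitable compact family.

### 1.3 Related work

To our knowledge, existing uniformly valid tests for continuous $Z$ restrict how at least one conditional law varies with its conditioning variable. That law is known, or nearly so, in Candès et al. (2018) and Berrett et al. (2020). It is smooth in Neykov et al. (2021), Kim et al. (2022) and Chen et al. (2026), and equicontinuous in Boeken et al. (2026). Shah and Peters (2020) and Niu et al. (2022) assume rates for the regression errors. Sutherland (2026) shows that, without restrictions, even pointwise asymptotic level is incompatible with consistency. In our model, neither regression can be estimated at a uniform rate when the summaries are continuous.

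Thams and Lundborg (2026) study the bias caused by conditioning on an insufficient embedding, and find that it depends on the correlation of the discarded parts. Li and Liu observe in simulations that inflation falls when the effects of $Z$ on $X$ and $Y$ overlap less. The function $\kappa$ measures the overlap that limits all tests.

Our statistic is a second-order U-statistic. Robins et al. (2008, 2009) developed such estimators, and mixture lower bounds, for the expected conditional covariance over Hölder classes. Hiding a second moment in a random regression function also appears in Wang et al. (2008). Those priors are built from local bumps. Ours must work for an arbitrary joint law, so we obtain them by duality. We make the outcomes binary with the rounding of Krivine (1979); see also Alon and Naor (2006). The decomposition defining $\kappa$ is related to the cut-norm approximation of Frieze and Kannan (1999).

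The analysis behind Theorem 2 has known antecedents. Compactness of conditional expectation under a square-integrable density ratio is classical (e.g., Breiman and Friedman, 1985). Christ et al. (1999) relate the smoothing of singular averaging operators to Lie brackets, by iterating the operator. We prove the qualitative version that we need, using that idea and an argument of Krener (1974). What is new there is the equivalence with testability.

## 2 Method

Let $Z$, $U=h(Z)$ and $V=g(Z)$ take values in standard Borel spaces, and fix the law $P_Z$ of $Z$. Let $\mu$ be the law of $(U,V)$, with marginals $\mu_h,\mu_g$, and put $\nu=\mu_h\otimes\mu_g$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

We take $X,Y\in[-1,1]$, which an injective transformation achieves without affecting (1) or (2). Let $\mathcal P$ be the set of laws with $Z\sim P_Z$ that satisfy (2). Let $\mathcal P_0\subset\mathcal P$ be those that also satisfy (1). Define

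$$a(U)=\mathbb E[X\mid U],\qquad b(V)=\mathbb E[Y\mid V],\qquad \psi(P)=\mathbb E[XY]-\mathbb E[a(U)b(V)].$$

On $\mathcal P$ we have $\psi(P)=\mathbb E\operatorname{Cov}(X,Y\mid Z)$, the target of the $\mathrm d_0$ statistic used by Li and Liu.

We observe independent units from $P$: $n\ge2$ with $(X,Y,Z)$, another $n_x-n\ge0$ with $(X,Z)$, and another $n_y-n\ge0$ with $(Y,Z)$. Put $m=\sqrt{n_xn_y}$.

### 2.1 Motivation: two simple models

Let $U$ and $V$ be linear indices of a Gaussian vector that are not perfectly correlated. Then $\mu$ has a known density $f$ with respect to $\nu$. Under $\mathcal P_0$,

$$\mathbb E[X_1Y_1]=\int a(u)b(v)\,d\mu=\mathbb E\big[X_1Y_2\,f(U_1,V_2)\big]. \tag{3}$$

So we can reproduce the confounding by pairing the $X$ of one unit with the $Y$ of another, without learning $a$ or $b$.

There is even an exact randomization test. Permute the pairs $(X_i,U_i)$ against the pairs $(Y_i,V_i)$, giving a permutation $\sigma$ weight $\prod_i f(U_{\sigma(i)},V_i)$. This is the test of Berrett et al. (2020) applied to $(X,U)$. The unknown conditional laws cancel from its weights.

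Now let $Z$ be uniform on $[0,1]^3$, and take

$$h(Z)=(Z_1,Z_2),\qquad g(Z)=(Z_2+\tau Z_1Z_3 \bmod 1,\ Z_3).$$

At $\tau=0$ these are the summaries in the motivating example of Li and Liu. Rough functions of $Z_2$ can then imitate conditional dependence. For every $\tau$, the law $\mu$ is singular with respect to $\nu$, so neither (3) nor the permutation test is available.

Nevertheless, the parametric rate is attainable for each $\tau\in(0,1]$. The reason is that (3) is needed only approximately, and only for products of bounded functions.

### 2.2 The overlap modulus and the cross-pair test

For a finite signed measure $\sigma$ on pairs $(u,v)$, let

$$\|\sigma\|_\square=\sup_{|a|\le1,\ |b|\le1}\Big|\int a(u)b(v)\,d\sigma\Big|.$$

The *overlap modulus* of the summaries is

$$\kappa(t)=\inf_{w\in L^2(\nu)}\Big\{\|\mu-w\nu\|_\square+\frac{\|w\|_\nu}{t}\Big\},\qquad t>0. \tag{4}$$

It is nonincreasing and at most one. The infimum is attained (Lemma A2).

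> **Algorithm 1: The cross-pair test.**
>
> **Input:** the data, a kernel $w\in L^2(\nu)$, and a number $\delta\ge\|\mu-w\nu\|_\square$.
>
> Let $I$ consist of $\lfloor n/2\rfloor$ labeled units and all $(X,Z)$ units. Let $J$ consist of the remaining units. Compute
> $$\hat\psi=\frac1n\sum_{i=1}^nX_iY_i-\frac1{|I||J|}\sum_{i\in I}\sum_{j\in J}X_iY_j\,w(U_i,V_j),\qquad r=5\Big(\frac1{\sqrt n}+\delta+\frac{\|w\|_\nu}{m}\Big).$$
>
> **Output:** the $p$-value $\min\{1,\ r/|\hat\psi|\}$.

**Proposition 1.** *Every law with $Z\sim P_Z$ satisfies $\mathbb E|\hat\psi-\psi(P)|\le r$. Hence the $p$-value is valid on $\mathcal P_0$ at all sample sizes.*

## 3 Testability from the summaries alone

A test has *level* $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under every law in $\mathcal P_0$.

### 3.1 Conditions to achieve validity and consistency

**Theorem 1 (Dichotomy).**

*(i) If $\kappa(t)\to0$ as $t\to\infty$, there are tests of level $\alpha$ at every $n$ whose power tends to one at every $P\notin\mathcal P_0$ with $Z\sim P_Z$.*

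*(ii) Otherwise, there is $Q\in\mathcal P$ with $\psi(Q)>0$ at which every level-$\alpha$ test has power at most $\alpha$, for all $n,n_x,n_y$.*

For the summaries used in practice, the condition has a geometric meaning.

**Assumption 1.** The law $P_Z$ is equivalent to Lebesgue measure on an open set $\Omega\subset\mathbb R^p$. The maps $h,g$ are Euclidean-valued and real-analytic on $\Omega$.

The set $\Omega$ need not be connected. After removing a closed null set of break points, the assumption covers splines, tree ensembles and ReLU networks.

We say that $h$ and $g$ *share a coordinate* if, on some nonempty open $O\subset\Omega$, there is a smooth real function $c$ with $\nabla c\neq0$ and

$$c=\varphi\circ h=\chi\circ g\quad\text{on }O$$

for some Borel functions $\varphi,\chi$.

**Theorem 2 (Geometric criterion).** *Under Assumption 1, $\kappa(t)\to0$ if and only if $h$ and $g$ share no coordinate.*

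The gradient of a shared coordinate annihilates every vector field tangent to the level sets of $h$ or of $g$. It therefore annihilates their Lie brackets too, which gives a way to check the criterion.

Linear summaries share a coordinate exactly when their row spaces intersect nontrivially. In the second model of Section 2.1, the tangent fields are $\partial_3$ and $\partial_1-\tau z_3\partial_2$, with bracket $-\tau\partial_2$. So for $\tau\ne0$ no coordinate is shared, although the row spaces of the two Jacobians intersect at every point.

### 3.2 Matching upper and lower bounds

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\epsilon^\star$ be the infimum of those $\epsilon>0$ for which some level-$\alpha$ test has power at least $1-\beta$ on $\{P\in\mathcal P:|\psi(P)|\ge\epsilon\}$.

**Theorem 3 (Optimal rate for every covariate law).** *There is $c>0$, depending only on $\alpha$ and $\beta$, such that for all $P_Z,h,g$ and all sample sizes,*

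$$c\big\{n^{-1/2}+\kappa(m)\big\}\ \le\ \epsilon^\star\ \le\ 5\big(\alpha^{-1}+\beta^{-1}\big)\big\{n^{-1/2}+\kappa(m)\big\}.$$

*Algorithm 1 attains the upper bound. The lower bound holds even if $X$ and $Y$ are known to be binary.*

Any estimator yields a test by Markov's inequality. So the minimax mean absolute error for estimating $\psi$ over $\mathcal P$ has the same order.

The lower bound compares two sources of correlation between $X$ and $Y$. Under the null, the regression functions are correlated and the noises are independent. Under the alternative, the regression functions are independent and the noises are correlated. We arrange that the two agree within each unit. They then differ only through the pairs $(X_i,Y_j)$ with $i\ne j$, which are the pairs that Algorithm 1 uses.

### 3.3 Rates for specific summaries

Because the constants in Theorem 3 are uniform, the summaries may change with the sample size.

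**Convergence rate example 1 (Gaussian indices).** Let $(U,V)$ be bivariate normal with nondegenerate marginals and correlation $\varrho$. Let $s=\sqrt{1-\varrho^2}>0$ be the sine of the angle between the indices. With universal constants,

$$\kappa(t)\asymp\min\Big\{1,\sqrt{\frac{R}{t^2s}}\Big\},\qquad R=\min\Big\{\sqrt{\log(e+t^2s)},\ \frac1s\Big\}.$$

With labeled data only, $\epsilon^\star\to0$ if and only if $n^2s\to\infty$. Also, $\epsilon^\star\asymp n^{-1/2}$ if and only if $s\gtrsim\sqrt{\log n}/n$. For single-index models with arbitrary links, the Shah–Peters obstruction is thus confined to angles of order $n^{-2}$.

**Convergence rate example 2 (Singular summaries).** Let $Z_1,Z_2\in[0,1]^d$ and $Z_3\in[0,1]$ be independent and uniform. For $\tau\in(0,1]$, take $h=(Z_1,Z_2)$ and $g=(Z_2+\tau Z_3Z_1\bmod1,\ Z_3)$. With constants depending only on $d$,

$$\kappa(t)\asymp\min\big\{1,\ (t^2\tau^d)^{-1/(2d+2)}\big\}.$$

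For fixed $\tau$ and labeled data only, $\epsilon^\star\asymp n^{-1/(d+1)}$. This is the parametric rate when $d=1$.

Appendix B proves both formulas and gives explicit kernels.

## 4 Construction in practice

### 4.1 Semi-supervised and transfer learning

Unlabeled data increase $n_x$. External outcome data with the same law of $(Y,Z)$ increase $n_y$. By Theorem 3, only the product $n_xn_y$ matters, even if one summary is much more complex than the other.

In Example 2 with fixed $\tau$, for instance, the parametric rate is attained exactly when $n_xn_y\gtrsim n^{d+1}$. If the summaries share a coordinate, no amount of either kind of data removes the obstruction.

### 4.2 An unknown covariate law

When $\kappa(t)\to0$, the regression of $Y$ on $h(Z)$ lies in a compact set, however rough its regression on $g(Z)$ may be. Ordinary subclassification can exploit this without evaluating $g$.

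Fix increasing finite partitions $\mathcal D_k$ of the space of $U$, with $|\mathcal D_k|\le k$, that generate its Borel $\sigma$-field. Writing $\bar X_D,\bar Y_D$ for cell means in the labeled sample, put

$$\hat\psi_k=\frac1n\sum_{D\in\mathcal D_k}\ \sum_{i\le n:\,U_i\in D}(X_i-\bar X_D)(Y_i-\bar Y_D).$$

**Proposition 2.** *Let $\mathcal M$ be a family of laws of $(U,V)$ that is totally bounded in total variation, each member having $\kappa(t)\to0$. There are numbers $\bar\omega_k\to0$, determined by $\mathcal M$ and the partitions, such that*

$$\mathbb E|\hat\psi_k-\psi(P)|\le\bar\omega_k+4\sqrt{k/n}$$

*whenever (2) holds and $\mu\in\mathcal M$.*

A valid $p$-value follows as in Algorithm 1. This covers a standardized Gaussian outcome index that is unknown, provided its angle with $h$ is bounded below.

### 4.3 Limits of the assumptions

We need both summaries, and we need more than bounds on the covariate density.

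**Proposition 3.**

*(i) Let $U$ be nonatomic. Suppose a test has level $\alpha$ whenever $Z\sim P_Z$, (1) holds and $h$ is sufficient for $X$. Then its power is at most $\alpha$ at some $Q\in\mathcal P$ with $\psi(Q)=1$.*

*(ii) Let $Z=(U,V)\in[0,1]^2$. Suppose a test has level $\alpha$ whenever (1) and (2) hold and $Z$ has a density with values in $[1/2,3/2]$. Then its power is at most $\alpha$ at some law with uniform $Z$ that satisfies (2) and has $\psi=1/2$.*

## 5 Discussion

**Comparison with the Maxway CRT.** The Maxway CRT tolerates one wrong summary but needs a learnable regression. Algorithm 1 tolerates arbitrary regressions but needs both summaries. If they are inexact, then under (1),

$$|\psi|\le\mathbb E\big|\mathbb E[X\mid Z]-a(U)\big|+\mathbb E\big|\mathbb E[Y\mid Z]-b(V)\big|.$$

Adding a bound on this sum to $r$ restores validity. Proposition 3(i) shows that no test can replace the sum by a product while leaving the regressions arbitrary.

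**Constants and computation.** Our results are theoretical, and we report no simulations. Calibration by Markov's inequality is rate-optimal at fixed error probabilities but conservative. We do not give an efficient way to solve (4) in general. We also leave open the optimal rate when the covariate law must be estimated.

## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 787–803.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B* 82, 175–197.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80, 580–598.

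Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

Chen, D., Hore, R. and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

Christ, M., Nagel, A., Stein, E. M. and Wainger, S. (1999). Singular and maximal Radon transforms: analysis and geometry. *Ann. of Math.* 150, 489–577.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19, 175–220.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50, 3388–3414.

Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 43–52.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 16–30.

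Li, S. and Liu, M. (2022). Maxway CRT: improving the robustness of the model-X inference. arXiv:2203.06496.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49, 2151–2177.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2022). Reconciling model-X and doubly robust approaches to conditional independence testing. arXiv:2211.14698.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

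Thams, N. and Lundborg, A. R. (2026). Embedding-bias in conditional independence testing. arXiv:2610.11584.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.

# Appendix

## A Proofs

### A.1 Three useful lemmas

Call a finite signed measure *tame* if it is a $\|\cdot\|_\square$-limit of finite sums of products of finite signed measures. Let $\mathcal W$ be the $\|\cdot\|_\square$-closure of $\{w\nu:w\in L^2(\nu)\}$.

Write $(Tb)(u)=\mathbb E[b(V)\mid U=u]$. Let $\Pi_k$ be conditional expectation on $\mathcal D_k$ under $\mu_h$, and put

$$\omega_k(\mu)=\sup_{|b|\le1}\|Tb-\Pi_kTb\|_{L^1(\mu_h)}.$$

**Lemma A1.**

*(a) The tame measures and $\mathcal W$ are closed linear spaces, stable under $\sigma\mapsto f\sigma$ for $f\in L^1(|\sigma|)$. Maps $(u,v)\mapsto(\varphi(u),\chi(v))$ preserve tameness.*

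*(b) For a probability measure $\mu$, the following are equivalent:*

1. *$\mu$ is tame;*
2. *$\{Tb:|b|\le1\}$ is totally bounded in $L^1(\mu_h)$;*
3. *$\|Tb_k\|_1\to0$ whenever $|b_k|\le1$ and $b_k\to0$ weak-star in $L^\infty(\mu_g)$;*
4. *$\omega_k(\mu)\to0$;*
5. *$\mu\in\mathcal W$, that is, $\kappa(t)\to0$.*

*Proof.* (a) Multiplication by the indicator of a rectangle does not increase $\|\cdot\|_\square$. It preserves product measures and measures of the form $w\nu$. Linear combinations of such indicators are dense in $L^1(|\sigma|)$, and the total variation norm dominates $\|\cdot\|_\square$. This proves stability. Coordinatewise maps also preserve products and do not increase the norm.

(b) Suppose $\|\mu-\sum_l\sigma_l\otimes\sigma_l'\|_\square\le\epsilon$ for a finite sum. Then $(Tb)\mu_h$ is within $\epsilon$, in total variation norm, of $\sum_l(\int b\,d\sigma_l')\sigma_l$. These measures form a bounded subset of a finite-dimensional space. So 1 implies 2.

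If $b_k\to0$ weak-star, then $Tb_k\to0$ weakly in $L^1$. So 2 implies 3. The unit ball of $L^\infty(\mu_g)$ is weak-star sequentially compact, so 3 implies 2.

By martingale convergence, the contractions $\Pi_k$ converge strongly to the identity. The convergence is uniform on totally bounded sets, so 2 implies 4.

The bounded kernel

$$w_k(u,v)=\sum_{D\in\mathcal D_k:\ \mu_h(D)>0}\mathbf 1_D(u)\,\frac{\mathbb P(U\in D\mid V=v)}{\mu_h(D)}$$

represents $\Pi_kT$. Hence $\|\mu-w_k\nu\|_\square=\omega_k(\mu)$, and 4 implies 5. Finally, each $w\nu$ is tame by (a), so 5 implies 1. ∎

Let $\mathcal C$ be the set of finite convex combinations of functions $a(u)b(v)$ with $|a|,|b|\le1$.

**Lemma A2 (Duality).** *The infimum in (4) is attained, and*

$$\kappa(t)=\sup\Big\{\int C\,d\mu:\ C\in\mathcal C,\ \|C\|_\nu\le1/t\Big\}.$$

*Proof.* Call the supremum $\kappa'$. Every feasible $C$ and every $w$ satisfy $\int C\,d\mu\le\|\mu-w\nu\|_\square+\|w\|_\nu/t$. So $\kappa'\le\kappa(t)$.

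In $L^2(\nu)\times\mathbb R$, the convex set $\{(C,\int C\,d\mu):C\in\mathcal C\}$ is disjoint from the open convex set $\{(f,x):\|f\|_\nu<1/t,\ x>\kappa'\}$. Separation gives a nonzero pair $(w,\lambda)$, with $\lambda\ge0$, such that

$$\lambda\int C\,d\mu-\int Cw\,d\nu\le\lambda\kappa'-\|w\|_\nu/t\qquad\text{for all }C\in\mathcal C.$$

If $\lambda=0$, taking $C=0$ forces $w=0$. So we may take $\lambda=1$. The supremum over $C$ then gives $\|\mu-w\nu\|_\square+\|w\|_\nu/t\le\kappa'$. ∎

The next lemma is standard; compare Sutherland (2026, Lemma 4.2).

**Lemma A3.** *Let $P_k$ and $Q$ have uniformly bounded densities with respect to one finite measure, and let the densities of $P_k$ converge weak-star to that of $Q$. Then the rejection probability of any fixed test under $P_k$ converges to that under $Q$.*

*Proof.* We may regard the test as a function of fully observed units. The product densities are uniformly bounded. They converge against products of integrable functions, whose span is dense in $L^1$. ∎

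### A.2 Proof of Proposition 1

We prove a weighted version. For a function $f$ of $Z$ with $|f|\le1$, define

$$\mu_f(E)=\mathbb E\big[f(Z)\mathbf 1\{(U,V)\in E\}\big],\qquad \psi_f=\mathbb E[f(Z)XY]-\int ab\,d\mu_f.$$

In Algorithm 1, replace $X_iY_i$ by $f(Z_i)X_iY_i$ in the first average, and take $\delta\ge\|\mu_f-w\nu\|_\square$. We show that $\mathbb E|\hat\psi-\psi_f|\le r$.

The first average has mean absolute error at most $n^{-1/2}$. The double average has mean $\int abw\,d\nu$, which is within $\delta$ of $\int ab\,d\mu_f$. Its Hoeffding decomposition has two linear terms and a degenerate term.

One linear term is the centered average of $X_i(Wb)(U_i)$ over $I$, where $(Wb)(u)=\int w(u,v)b(v)\,\mu_g(dv)$. Write $Wb=q+e$ with $q(U)=\mathbb E[f(Z)b(V)\mid U]$. Then $|q|\le1$, and

$$\|e\|_{L^1(\mu_h)}=\int\operatorname{sign}(e(u))\,b(v)\,d(w\nu-\mu_f)\le\delta.$$

So this term has mean absolute value at most $|I|^{-1/2}+2\delta$. Likewise, the other linear term contributes at most $|J|^{-1/2}+2\delta$. The degenerate term has second moment at most $\|w\|_\nu^2/(|I||J|)$.

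Since $|I|\ge n_x/3$ and $|J|\ge n_y/2$, the total is at most

$$(1+\sqrt3+\sqrt2)\,n^{-1/2}+5\delta+\sqrt6\,\|w\|_\nu/m\le r.$$

On $\mathcal P_0$ we have $\psi_f=0$, and Markov's inequality gives validity. ∎

### A.3 Proof of Theorem 1

(i) Take countable generating algebras for the spaces of $X$, $Y$ and $Z$. Enumerate their triples as $(E_l,F_l,G_l)$, $l\ge1$. Apply Section A.2 to $\mathbf 1_{E_l}(X)$ and $\mathbf 1_{F_l}(Y)$ with $f=\mathbf 1_{G_l}$. The target is

$$\psi^{(l)}=\mathbb P(X\in E_l,Y\in F_l,Z\in G_l)-\mathbb E\big[\mathbf 1_{G_l}(Z)\,\mathbb P(X\in E_l\mid U)\,\mathbb P(Y\in F_l\mid V)\big].$$

All these targets vanish if and only if $P_{X,Y\mid Z}=P_{X\mid U}\otimes P_{Y\mid V}$, that is, $P\in\mathcal P_0$.

By Lemma A1, each $\mu_f$ belongs to $\mathcal W$. So we can choose kernels whose error bounds satisfy $r_{l,n}\to0$ for each $l$. Reject if $|\hat\psi^{(l)}|\ge2^lr_{l,n}/\alpha$ for some $l\le n$. The level is at most $\sum_l2^{-l}\alpha=\alpha$. If some $\psi^{(l)}\ne0$, the power tends to one.

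(ii) By Lemma A1, there are $b_k\to0$ weak-star with $|b_k|\le1$ and $\inf_k\|Tb_k\|_1>0$. Put $a_k=\operatorname{sign}(Tb_k)$. Along a subsequence, $a_k\to a$ weak-star in $L^\infty(\mu_h)$, and $a_k(U)b_k(V)\to\theta(Z)$ weak-star in $L^\infty(P_Z)$. Then $\mathbb E\theta=\lim\|Tb_k\|_1>0$.

For $x,y\in\{\pm1\}$, the conditional mass functions

$$p_k(x,y\mid Z)=\tfrac14\{1+xa_k(U)\}\{1+yb_k(V)\}$$

define laws in $\mathcal P_0$. They converge weak-star to $\tfrac14\{1+xa(U)+xy\,\theta(Z)\}$, which defines a law $Q$. Under $Q$, $\mathbb E[X\mid Z]=a(U)$ and $\mathbb E[Y\mid Z]=0$. Hence $Q\in\mathcal P$ and $\psi(Q)=\mathbb E\theta>0$. Lemma A3 completes the proof. ∎

### A.4 Proof of Theorem 2

*Necessity.* Suppose $c$ is a shared coordinate on $O$ and $\mu$ is tame. By Lemma A1(a), the law of $(c(Z),c(Z))$ given $Z\in O$ is tame. Its operator $T$ is the identity.

The law of $c(Z)$ is nonatomic, because level sets of $c$ are Lebesgue null. It therefore supports infinitely many independent fair signs. These have mutual $L^1$ distance one, contradicting condition 2 of Lemma A1.

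*Sufficiency.* Suppose no coordinate is shared. Let $\Omega'$ be the set on which both Jacobians attain their maximal ranks over the connected component. By analyticity, $\Omega'$ is open and has full measure.

We show that each $z_0\in\Omega'$ lies in a ball $O$ whose uniform law has a tame image $\mu^O$ under $(h,g)$. This suffices. Countably many such balls $O_l$ cover $\Omega'$, so $\mu\ll\sum_l2^{-l}\mu^{O_l}$, and Lemma A1(a) applies.

**Step 1: moving along level sets.** The constant-rank theorem gives analytic charts $(h_0,s)$ and $(g_0,s')$ near $z_0$. In these charts, $h$ and $h_0$ determine each other, as do $g$ and $g_0$.

Let $H_\xi$ add $\xi$ to $s$ while holding $h_0$ fixed. Let $G_\zeta$ add $\zeta$ to $s'$ while holding $g_0$ fixed. For $\omega=(\xi_1,\zeta_1,\dots,\xi_p,\zeta_p)$, put

$$\Gamma(z,\omega)=G_{\zeta_p}H_{\xi_p}\cdots G_{\zeta_1}H_{\xi_1}(z).$$

This map is analytic on $O'\times B$, for a small ball $O'$ around $z_0$ and a small open cube $B$ centered at zero.

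**Step 2: $\partial_\omega\Gamma$ has rank $p$ almost everywhere.** Let $\mathcal F$ consist of the coordinate fields $\partial/\partial s_i$ and $\partial/\partial s_j'$. Let $\mathcal L(z)$ be the span at $z$ of these fields and their iterated brackets. On the open subset of $O'$ where its dimension is maximal, $\mathcal L$ is an involutive distribution.

If that dimension were less than $p$, the Frobenius theorem would give a local smooth function with nonzero gradient that is annihilated by $\mathcal F$. Locally it would be a function of $h_0$, and also of $g_0$. This would be a shared coordinate. So $\dim\mathcal L=p$ near some $z\in O'$.

We now choose $F_1,\dots,F_p\in\mathcal F$ inductively, so that the composition of flows

$$(t_1,\dots,t_j)\mapsto e^{t_jF_j}\cdots e^{t_1F_1}z$$

has rank $j$ at some point, with all times in a prescribed small interval around zero.

Suppose this holds for some $0\le j<p$. A small neighborhood of that point maps onto a $j$-dimensional submanifold. If every field in $\mathcal F$ were everywhere tangent to it, all brackets would be too, contradicting $\dim\mathcal L=p$. So some $F_{j+1}$ fails to be tangent somewhere. The extended map has rank $j+1$ there, with $t_{j+1}=0$.

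The final map is a restriction of $\Gamma(z,\cdot)$ to a coordinate subspace. Hence some $p\times p$ minor of $\partial_\omega\Gamma$ is not identically zero. By analyticity, it is nonzero almost everywhere on $O'\times B$. Thus $(z,\omega)\mapsto(z,\Gamma(z,\omega))$ is a submersion off a closed null set, and it preserves absolute continuity of laws.

**Step 3: alternating resampling.** Choose a ball $O\subset O'$ around $z_0$ so small that any list $\omega$ of increments of $s$ and $s'$ within $O$ lies in $B$. Let $\lambda$ be uniform on $O$. Let $E_h,E_g$ be the conditional expectation projections in $L^2(\lambda)$.

Draw $Z^0\sim\lambda$. Resample it from $\lambda$ given $h$, and then given $g$. Do this $p$ times in all, ending at $Z^*$. Since $\lambda$ has a density in both charts, each increment has a conditional Lebesgue density given the past. So $Z^*=\Gamma(Z^0,\omega)$ with $(Z^0,\omega)$ absolutely continuous. By Step 2, $(Z^0,Z^*)$ has a density with respect to $\lambda\otimes\lambda$.

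Let $|b_k|\le1$ tend to zero weak-star under the second marginal of $\mu^O$. Put $f_k=b_k\circ g$. Then $f_k\otimes f_k\to0$ weak-star in $L^\infty(\lambda\otimes\lambda)$. The positive semidefinite operator $S=E_gE_hE_g$ therefore satisfies

$$\langle f_k,S^pf_k\rangle=\mathbb E[f_k(Z^0)f_k(Z^*)]\to0.$$

The spectral measure of $f_k$ has mass at most one, so Hölder's inequality gives

$$\|E_hf_k\|_2^2=\langle f_k,Sf_k\rangle\le\langle f_k,S^pf_k\rangle^{1/p}\to0.$$

This verifies condition 3 of Lemma A1 for $\mu^O$. ∎

### A.5 Proof of Theorem 3

*Upper bound.* Use a minimizer of (4) at $t=m$, so that $r=5\{n^{-1/2}+\kappa(m)\}$. Suppose $|\psi|\ge r/\alpha+r/\beta$. Failure to reject then implies $|\hat\psi-\psi|>r/\beta$, which has probability at most $\beta$.

*Lower bound.* Put $\gamma=1-\alpha-\beta$. Suppose a level-$\alpha$ test has power at least $1-\beta$ whenever $|\psi|\ge\epsilon$. We first claim that

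$$\epsilon\ge\gamma n^{-1/2}. \tag{A1}$$

This is immediate if $\epsilon>1$. Otherwise, let $(X,Y)$ be a pair of fair signs independent of $Z$, with correlation $0$ or $\epsilon$. Only labeled units distinguish these laws. Their Kullback–Leibler divergence is at most $n\epsilon^2$, and Pinsker's inequality gives (A1).

**Step 1: a dual solution with small second moments.** Let $t=m/\gamma\ge n$. By (4), $\kappa(t)\ge\gamma\kappa(m)$. Lemma A2 gives $C=\sum_{l\le L}p_la_lb_l\in\mathcal C$ with

$$\|C\|_\nu\le1/t,\qquad\int C\,d\mu\ge\gamma\kappa(m)/2.$$

Write $C(u,v)=\langle A(u),B(v)\rangle$, where $A=(\sqrt{p_l}\,a_l)_l$ and $B=(\sqrt{p_l}\,b_l)_l$. Both maps take values in the unit ball of $\mathbb R^L$.

Rotate both so that $\int AA^\top d\mu_h$ is diagonal. The coordinates $A_l$ are then orthogonal, and

$$\|C\|_\nu^2=\sum_l\|A_l\|_2^2\,\|B_l\|_2^2.$$

At most $n$ indices have $\|A_l\|_2^2>1/n$. Set those coordinates of both maps to zero. This does not increase $\|C\|_\nu$. By Cauchy–Schwarz, it changes $\int C\,d\mu$ by at most

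$$\sum_{l\text{ removed}}\|A_l\|_2\|B_l\|_2\le\sqrt n/t\le n^{-1/2}.$$

Repeat with the roles of $A$ and $B$ exchanged. This applies an orthogonal projection to $A$, which preserves its second-moment bound. The resulting maps still take values in the unit ball, and $C=\langle A,B\rangle$ satisfies

$$\int AA^\top d\mu_h\preceq\frac{\rm Id}{n},\quad\int BB^\top d\mu_g\preceq\frac{\rm Id}{n},\quad\|C\|_\nu\le\frac1t,\quad\int C\,d\mu\ge\frac{\gamma\kappa(m)}2-\frac2{\sqrt n}. \tag{A2}$$

**Step 2: Krivine's transformation.** Taking signs of Gaussian variables applies an arcsine to their correlation. We undo this in advance. Let $c_0=\operatorname{arcsinh}(1/4)<1/4$. With $j$ running over the odd integers up to a large finite cutoff, define

$$\tilde A=\bigoplus_j\sqrt{c_0^j/j!}\ A^{\otimes j},\qquad\tilde B=\bigoplus_j(-1)^{(j-1)/2}\sqrt{c_0^j/j!}\ B^{\otimes j},\qquad D=\langle\tilde A,\tilde B\rangle.$$

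Then $\|\tilde A\|^2,\|\tilde B\|^2\le1/4$. The function $D$ is a Taylor polynomial of $\sin(c_0C)$, so $|D|\le\sinh(c_0|C|)\le|C|/4$. Choose the cutoff so that

$$\sup|\arcsin D-c_0C|\le n^{-1/2}. \tag{A3}$$

View an order-$j$ tensor $x_j$ as an $L^{j-1}\times L$ matrix $M$. Then $|\langle x_j,A^{\otimes j}\rangle|\le\|MA\|$, whose second moment is at most $\|x_j\|^2/n$ by (A2). The triangle and Cauchy–Schwarz inequalities now give, for every vector $x$,

$$\|\langle x,\tilde A\rangle\|_{L^2(\mu_h)}\le\frac{\|x\|}{2\sqrt n},\qquad\|\langle x,\tilde B\rangle\|_{L^2(\mu_g)}\le\frac{\|x\|}{2\sqrt n}. \tag{A4}$$

**Step 3: two priors.** For parameter vectors $\xi,\xi'$, let

$$X=\operatorname{sign}\{\langle\xi,\tilde A(U)\rangle+\varepsilon\},\qquad Y=\operatorname{sign}\{\langle\xi',\tilde B(V)\rangle+\eta\}.$$

Given $Z$, the pair $(\varepsilon,\eta)$ is centered Gaussian with variances $1-\|\tilde A(U)\|^2$ and $1-\|\tilde B(V)\|^2$. Both variances are at least $3/4$.

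- Under the null prior, $\xi=\xi'$ is standard Gaussian and the noises are conditionally independent.
- Under the alternative prior, $\xi,\xi'$ are independent standard Gaussian vectors and the noises have conditional covariance $D(U,V)$.

The first prior is supported on $\mathcal P_0$, and the second on $\mathcal P$.

Condition on all covariates and integrate out the parameters. The latent variables behind the observed signs are then centered Gaussian, with covariance $\Sigma_0$ under the null prior and $\Sigma_1$ under the alternative prior. The noise alone ensures $\Sigma_0,\Sigma_1\succeq{\rm Id}/2$.

The two matrices have the same $X$–$X$ and $Y$–$Y$ blocks. Their $X$–$Y$ entries within unit $i$ both equal $D(U_i,V_i)$. For distinct units $i,j$, the entry is $D(U_i,V_j)$ in $\Sigma_0$ and zero in $\Sigma_1$. Since $(U_i,V_j)\sim\nu$, the difference $\Delta=\Sigma_0-\Sigma_1$ satisfies

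$$\mathbb E\|\Delta\|_F^2\le2m^2\|D\|_\nu^2\le\gamma^2/8.$$

The sum of the two conditional Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\big(\Sigma_1^{-1}\Delta\,\Sigma_0^{-1}\Delta\big)\le2\|\Delta\|_F^2.$$

The covariates have the same law under both priors. By data processing and Pinsker's inequality, the two mixture laws of the data are within total variation distance $\gamma/2$.

**Step 4: the effect size.** Let $\Psi(\xi,\xi')$ be the value of $\psi$ under the alternative prior. The two regression functions are independent and have prior mean zero. Standard normal variables with correlation $D$ have sign correlation $(2/\pi)\arcsin D$. So (A2) and (A3) give

$$\mathbb E\Psi=\frac2\pi\int\arcsin D\,d\mu\ \ge\ \frac{c_0\gamma}{\pi}\,\kappa(m)-\frac1{\sqrt n}.$$

Each noise has conditional density at most $1/2$. Shifting one latent mean by $x$ therefore flips its sign with probability at most $|x|/2$, and changes $\operatorname{Cov}(X,Y\mid Z)$ by at most $2|x|$. By (A4), $\Psi$ is $\sqrt{2/n}$-Lipschitz in $(\xi,\xi')$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi\le2/n$.

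**Step 5: conclusion.** By Step 3, the average rejection probability under the alternative prior is at most $\alpha+\gamma/2$. By assumption, it is at least $1-\beta-\mathbb P(\Psi<\epsilon)$. Hence $\mathbb P(\Psi<\epsilon)\ge\gamma/2$.

Chebyshev's inequality then gives $\mathbb E\Psi\le\epsilon+2/\sqrt{\gamma n}$. Together with Step 4 and (A1),

$$\frac{c_0\gamma}{\pi}\,\kappa(m)\le\epsilon+\frac3{\sqrt{\gamma n}}\le\big(1+3\gamma^{-3/2}\big)\epsilon.$$

This inequality and (A1) prove the lower bound. ∎

### A.6 Proof of Proposition 2

On the convex cone $\{|x|,|y|\le p\}$, let $\Phi(p,x,y)=xy/p$, with $\Phi(0,0,0)=0$. Its partial derivatives are bounded by one, so it is 1-Lipschitz in the $\ell^1$ norm.

The estimator $\hat\psi_k$ is the empirical version of

$$\psi_k=\mathbb E[XY]-\sum_{D\in\mathcal D_k}\Phi\big(\mathbb E\mathbf 1_D(U),\ \mathbb E[X\mathbf 1_D(U)],\ \mathbb E[Y\mathbf 1_D(U)]\big).$$

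Hence

$$\mathbb E|\hat\psi_k-\psi_k|\le n^{-1/2}+3\sum_D\sqrt{\mu_h(D)/n}\le4\sqrt{k/n}.$$

By (2), the bias is

$$\psi_k-\psi=\int ab\,d\mu-\sum_D\Phi\Big(\int\mathbf 1_D\,d\mu,\ \int\mathbf 1_Da\,d\mu,\ \int\mathbf 1_Db\,d\mu\Big)=\int a\,(Tb-\Pi_kTb)\,d\mu_h.$$

Its largest absolute value over $|a|,|b|\le1$ is $\omega_k(\mu)$. This tends to zero for each $\mu\in\mathcal M$, by Lemma A1. The middle expression shows that every $\omega_k$ is 4-Lipschitz in the total variation norm. Total boundedness therefore gives $\bar\omega_k=\sup_{\mathcal M}\omega_k\to0$. ∎

### A.7 Proof of Proposition 3

Let $r_1(U),r_2(U),\dots$ be independent fair signs. They are bounded and orthonormal, so they tend to zero weak-star.

(i) Take $X=Y=r_k(U)$. The conditional mass functions $\{1+xr_k(U)\}\{1+yr_k(U)\}/4$ converge weak-star to $(1+xy)/4$.

(ii) Use the Rademacher functions on $[0,1]$. Give $Z$ the density $1+r_k(u)r_k(v)/2$, and set $X=r_k(U)$ and $Y=r_k(V)$. The joint densities

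$$(1+xy/2)\{1+xr_k(u)\}\{1+yr_k(v)\}/4$$

converge weak-star to $(1+xy/2)/4$.

In both cases, the approximating laws belong to the stated null. Lemma A3 applies. ∎

## B Details of the examples

### B.1 Details of Convergence rate example 1

Standardize $U$ and $V$, and take $\varrho\ge0$. Put $q=t^2s$, and let $\phi$ be the standard normal density.

*Upper bound.* For $f=d\mu/d\nu$, Gaussian integration gives $\|f\|_\nu=1/s$ and

$$\int f(u,v)^2\,\mu_g(dv)=\frac{\exp\{\varrho^2u^2/(1+\varrho^2)\}}{s\sqrt{1+\varrho^2}}\le\frac{e^{u^2/2}}s.$$

The kernels $w=0$ and $w=f$ give $\kappa(t)\le\min\{1,(sq)^{-1/2}\}$.

Next take $w=f\,\mathbf 1\{|u|\le\ell\}$, with $\ell=\sqrt{\log(e+q)}$. Then $\|\mu-w\nu\|_\square\le e^{-\ell^2/2}\le q^{-1/2}$ and $\|w\|_\nu^2\le\ell/s$. So $\kappa(t)\le2\sqrt{\ell/q}$.

*Lower bound.* If $\varrho\le1/2$, use the constant $C=\min\{1,1/t\}$ in Lemma A2.

Suppose $\varrho>1/2$ and $q\ge1$. Let $K=\lfloor R/s\rfloor\ge R/(2s)$. For $1\le k\le K$, let $I_k=((k-1)s,ks]$. Then

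$$p_k:=\mu_h(I_k)\ge s\phi(R)\ge\frac{s}{5\sqrt q}\ge\lambda:=\frac s{5\sqrt{qR}}.$$

Define

$$C(u,v)=\sum_k\frac{\lambda}{p_k}\mathbf 1_{I_k}(u)\,\mathbf 1_{\varrho I_k}(v).$$

This is the average, over independent signs $\sigma_k$, of the product of $\sum_k\sigma_k(\lambda/p_k)\mathbf 1_{I_k}(u)$ and $\sum_k\sigma_k\mathbf 1_{\varrho I_k}(v)$. So $C\in\mathcal C$.

Since $sR\le1$, we have $\mu_g(\varrho I_k)\le e^{1/2}p_k$. Hence $\|C\|_\nu^2\le2K\lambda^2\le t^{-2}$.

For $u\in I_k$, we have $\mathbb P(V\in\varrho I_k\mid U=u)\ge\phi(1)/2$. Lemma A2 gives

$$\kappa(t)\ge\frac{\phi(1)}2K\lambda\ge\frac{\phi(1)}{20}\sqrt{R/q}.$$

The case $q<1$ follows from $q=1$ by monotonicity. ∎

### B.2 Details of Convergence rate example 2

Both summaries are uniform on their ranges. For $k\in\mathbb Z^d$, define

$$e_k(u,v)=\exp\{2\pi i\,k\cdot(v_1-u_2-\tau v_2u_1)\}.$$

These functions are orthonormal in $L^2(\nu)$, and each equals one $\mu$-almost surely.

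By monotonicity and $\kappa\le1$, we may assume $t^2\tau^d\ge1$. Put

$$\Lambda=(t^2\tau^d)^{1/(d+1)}\ge1,\qquad K=\Lambda/\tau,\qquad w=\sum_{|k|_\infty\le K}e_k.$$

Then $K^d=t^2/\Lambda$. The kernel $w$ is real, and its number of terms $N=\|w\|_\nu^2$ lies in $[K^d,(3K)^d]$.

*Upper bound.* Let $a_k(u_1)$ and $b_k(v_2)$ be the Fourier coefficients of $a$ in $u_2$ and of $b$ in $v_1$. Parseval's identity gives

$$\int ab\,d\mu=\sum_k\int ab\,e_k\,d\nu=\sum_k\iint a_k(u_1)\overline{b_k(v_2)}\,e^{-2\pi i\tau v_2k\cdot u_1}\,du_1\,dv_2.$$

The $v_2$ integral is a Fourier transform evaluated at $\tau k\cdot u_1$. Apply Plancherel's theorem along a coordinate of $u_1$ at which $|k_j|$ is largest. For $k\ne0$, this bounds the $k$th term by $(\tau|k|_\infty)^{-1/2}\|a_k\|_2\|b_k\|_2$.

Summing over $|k|_\infty>K$ gives $\|\mu-w\nu\|_\square\le\Lambda^{-1/2}$. Therefore $\kappa(t)\le(1+3^{d/2})\Lambda^{-1/2}$.

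*Lower bound.* We use Grothendieck's inequality, whose constant is below two (Krivine, 1979). For Borel maps $A,B$ into the unit ball of a separable real Hilbert space, it gives

$$\Big|\int\langle A(u),B(v)\rangle\,d\sigma\Big|\le2\|\sigma\|_\square.$$

This follows from the matrix form by approximation with simple functions.

Equip the complex Sobolev space $H^1[0,1]$ with the norm $\|F\|^2=\int(|F|^2+\Lambda^{-2}|F'|^2)$. Point evaluation has norm at most $\sqrt{2\Lambda}$, because

$$|F(x)|^2\le\int|F|^2+2\int|FF'|\le(1+\Lambda)\|F\|^2.$$

For $|k|_\infty\le K$, the function $x\mapsto e^{-2\pi i\tau xk\cdot u_1}$ has norm at most $7d$. Evaluate it at $v_2$, and absorb the factors $e^{-2\pi ik\cdot u_2}$ and $e^{2\pi ik\cdot v_1}$ into the two sides. This writes $\operatorname{Re}e_k=\langle A(u),B(v)\rangle$ with $\|A\|\le7d$ and $\|B\|\le\sqrt{2\Lambda}$.

Averaging over $k$ gives $|\int(w/N)\,d\sigma|\le20d\sqrt\Lambda\,\|\sigma\|_\square$. So every $w'\in L^2(\nu)$ satisfies

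$$1=\int\frac wN\,d\mu\le20d\sqrt\Lambda\,\|\mu-w'\nu\|_\square+\frac{\|w'\|_\nu}{\sqrt N}\le20d\sqrt\Lambda\,\Big\{\|\mu-w'\nu\|_\square+\frac{\|w'\|_\nu}t\Big\}.$$

Hence $\kappa(t)\ge(20d)^{-1}\Lambda^{-1/2}$. ∎
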